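# Tight Dimerization Forces a Butterfly Effect in Every Anonymous Memoryless Counterfactual Semantics

Claude

*Autonomous unpublished manuscript*

## Abstract

Counterfactual analysis of a rule-based model replays the randomness of a trace with one event blocked. We ask how close to the original such a replay can stay. We consider all semantics in which the next event is a function of the current mixture and of fresh noise, and in which counterfactual probabilities do not depend on the names of agents. No locality is assumed.

For reversible dimerization of $N$ agents near equilibrium, we find an exact threshold. If more than $3/5$ of the agents are bound, then under every such semantics, with probability bounded away from zero, blocking one event alters a constant fraction of all bonds. This happens within time $O(\log N)$ and lasts for a time exponential in $N$. We determine the least possible rate of divergence. Below $3/5$, an explicit semantics alters $O(1)$ events in expectation over an exponentially long time. The kinetics do not impose the divergence: at every occupancy, a coupling designed for just two worlds alters $O(1)$ events in expectation. The impossibility extends to mass-action models with one binding site per agent, near a stable positive equilibrium where every bond can break and every free agent binds more than twice as fast as any bond breaks.

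## 1 Introduction

Rule-based languages such as Kappa [Danos *et al.*, 2007] simulate individual molecules, so one can ask whether a particular event caused another. Laurent, Yang and Fontana [2018] gave this question a semantics in the style of Pearl [2009]. They attach an independent Poisson clock, or *bell*, to every possible rule application. To learn what would have happened without an event, one blocks it and lets the same bells ring. Their *counterfactual resimulation* algorithm samples the result.

The purpose of reusing the bells is to obtain a counterfactual trace that departs from the factual one as little as the intervention allows, in the spirit of Lewis's closest worlds [Lewis, 1973]. Causal analysis depends on this. If blocking any event can disrupt a fixed fraction of all later events, counterfactual dependence no longer singles out a pathway. The benchmark in [Laurent *et al.*, 2018] found little disruption from single blocked events, but no guarantee was given.

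Independent bells are also only one way of sharing randomness. Others include Gumbel-max mechanisms [Oberst and Sontag, 2019] and the keyed random numbers of agent-based epidemiology [Klein *et al.*, 2024; Buffalo *et al.*, 2026]. The underlying question is therefore whether *some* structural semantics keeps the two traces close.

We answer it for semantics that are *memoryless*, meaning that the noise is independent over time and the mixture is the only state, and *anonymous*, meaning that renaming agents does not change counterfactual probabilities. The intervention blocks one binding or unbinding event in a large mixture near equilibrium. Our contributions are the following.

1. For reversible dimerization, every anonymous memoryless semantics has a butterfly effect when more than $3/5$ of the agents are bound. This threshold and our bound on the rate of divergence are both attained. For resimulation itself the threshold is $1/2$ (Theorem 1).

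2. The impossibility extends to models with one binding site per agent, at stable positive equilibria where binding is reversible and more than twice as fast as unbinding. This covers a regime of the kinase model of Laurent *et al.* (Theorem 2).

3. Both assumptions are needed. For dimerization, an anonymous coupling of two worlds alters $O(1)$ events in expectation, and a memoryless semantics that uses names merges the worlds in expected time $O(N)$ (Propositions 1 and 2).

Divergence under shared noise is known in physics as damage spreading, and it can make couplings slow for rapidly mixing chains [Bernard *et al.*, 2010]. The closest precedent is the proposal of Hinrichsen *et al.* [1997] to ask whether damage spreads under all algorithms. They restrict attention to local, symmetric dynamics for two replicas of a cellular automaton, and their phase boundaries rely on simulation. Kumar and Ramesh [2001] exhibit a rapidly mixing chain on matchings for which all Markovian couplings are slow.

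Our setting differs from both. We allow nonlocal algorithms, and a fast Markovian coupling of two worlds exists. The obstruction is that a structural semantics must also be consistent across worlds that the experiment never visits. Static costs of such consistency are known for correlated sampling [Bavarian *et al.*, 2020], optimal transport [Li and Anantharam, 2019] and memoryless task allocation [Su and Wein, 2020]. Here the cost separates $O(1)$ altered events from $e^{\Omega(N)}$.

## 2 Motivating Example

We fix a class of models and describe informally how one blocked event can disrupt a large mixture.

### 2.1 Monovalent Models

We call a model *monovalent* if it has the following properties. Each agent has one binding site and a *state* from a finite set, which includes its type. Rules preserve agents and their types. A rule changes at most one bond, by creating or deleting it. Rules may otherwise test and modify states freely, and may involve catalysts.

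A *mixture* on the agents $\{1,\dots,N\}$ is then an assignment of states together with a matching. A *template* is a rule together with the agents it is applied to, and we identify templates that differ by a symmetry of the rule. An *event* is a template realized at a given time.

We use mass-action scaling: a rule whose left-hand side has $k$ connected components has a rate proportional to $N^{1-k}$. The total activity is thus $O(N)$, and a given pair of free agents binds at rate $O(1/N)$. The species are monomers and dimers, and $z$ denotes the vector of their counts divided by $N$. The drift of $z$ is $F(z)+O(1/N)$ for a polynomial $F$. The rate at which a given free agent binds, or a given bond breaks, is also a polynomial in $z$ up to $O(1/N)$.

A zero $z^*$ of $F$ is a *stable equilibrium* if the Jacobian of $F$ at $z^*$, restricted to the span of the reaction vectors, has only eigenvalues with negative real part.

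Our running example is *dimerization*. All agents are alike, each pair of free agents binds at rate $\kappa/N$, and each bond breaks at rate $1$. The bound fraction has a stable equilibrium $\theta$, the *occupancy*, given by $\kappa(1-\theta)^2=\theta$. At equilibrium, a free agent binds at rate

$$\beta=\kappa(1-\theta)=\frac{\theta}{1-\theta}.$$

### 2.2 How Resimulation Loses the Factual Trace

Compare a factual mixture $x$ with a counterfactual mixture $y$. An agent is *loose* if it is free in exactly one of them. It is *crossed* if it is bound in both, to different partners. Loose and crossed agents are *damaged*, and we write $\ell$ and $d$ for their respective numbers. Blocking one bond event creates two loose agents.

The following heuristic describes resimulation. A loose agent heals at rate $1$, when its bond breaks. At rate $\beta$ it binds in the world where it is free, so that it becomes crossed and its new partner becomes loose. A crossed agent becomes loose at rate $2$. On average,

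$$\dot\ell=-\ell+2d,\qquad \dot d=\beta\ell-2d,$$

and the damage grows exponentially when $\beta>1$.

Two repairs suggest themselves. The first is *joint rupture*: break both bonds of a crossed agent at the same instant. The second is *cancellation*: when an undamaged agent binds a loose agent in $x$, let it simultaneously bind a loose agent in $y$. We will show that an anonymous memoryless semantics can deliver half of the first repair and essentially none of the second.

## 3 Limits of Structural Semantics

### 3.1 A General Class of Semantics

**Definition 1** (Memoryless semantics). *A memoryless semantics consists of a finite measure space $(\Omega,\nu)$ of bells and a measurable function $\mathrm{act}(\omega,m)$, whose value is a template realizable in the mixture $m$ or nothing. For every template $e$ realizable in $m$, the set $\{\omega:\mathrm{act}(\omega,m)=e\}$ must have measure equal to the rate of $e$.*

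A *schedule* is a Poisson process of rings $(\omega,t)$ with intensity $\nu\otimes dt$. When $\omega$ rings, a world in mixture $m$ realizes $\mathrm{act}(\omega,m)$ unless that event is blocked. All worlds share the schedule. This is the continuous-time form of a structural equation model whose variables are the successive mixtures and whose noise terms are independent and identically distributed. In probability it is called a grand coupling [Grimmett and Holmes, 2019].

A *renaming* is a permutation of the agents that preserves types.

**Definition 2** (Anonymity). *A memoryless semantics is anonymous if*

$$\nu\{\omega:\ \mathrm{act}(\omega,x)=e,\ \mathrm{act}(\omega,y)=e'\}$$

*is unchanged when one renaming is applied to all of $x,y,e,e'$.*

Resimulation, whose bells are the templates themselves, satisfies both definitions. So does the Gumbel-max mechanism for the uniformized chain, where a bell carries independent Gumbel variables for the templates and for the idle step. In general, a bell may inspect the whole mixture, and the semantics may depend arbitrarily on $N$.

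For dimerization we also define the *agent-keyed semantics*. Each pair of agents has a bell of rate $\kappa/N$ that binds them if both are free. Each agent has a bell of rate $1/2$ that breaks its bond, whoever its partner is. This semantics is anonymous and memoryless.

### 3.2 The Threshold Theorem

We study the following experiment. For each $N$, take a mixture $m_N$ and a template, realizable in $m_N$, that creates or deletes a bond. The concentrations of $m_N$ are assumed to converge to the equilibrium under discussion. The template is realized at time $0$ in the factual world $X$ and blocked in the counterfactual world $Y$. No other event is blocked.

Probabilities refer to the schedule after time $0$. Equivalently, we simulate a factual trace and then sample a counterfactual trace conditionally on it. Let $\Delta_t$ be the number of bonds of $X_t$ that are absent from $Y_t$. Let $\Gamma_t$ be the number of events in $[0,t]$ that belong to only one of the two traces.

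**Definition 3** (Butterfly effect). *A semantics has a butterfly effect at rate $\lambda>0$ if there are $\delta,p_0,\zeta>0$ such that, for all large $N$,*

$$\mathbf P\left(\Delta_t\ge\delta N\ \text{ for all } t\in[\lambda^{-1}\log N,\ e^{\zeta N}]\right)\ \ge\ p_0 .$$

**Theorem 1** (Sharp threshold). *Consider dimerization with occupancy $\theta\in(0,1)$, and let $\lambda_*$ be the larger root of*

$$(\lambda+1)\left(\lambda+\tfrac32\right)=\beta .$$

*Thus $\lambda_*>0$ exactly when $\theta>3/5$.*

1. *If $\theta>3/5$, every anonymous memoryless semantics has a butterfly effect at every rate $\lambda\in(0,\lambda_*)$. The constants $\delta,p_0,\zeta$ do not depend on the semantics.*
2. *The agent-keyed semantics is optimal. If $\theta<3/5$, it satisfies $\mathbf E\,\Gamma_{e^{\zeta N}}=O(1)$ for some $\zeta>0$. If $\theta>3/5$, then for all $\lambda>\lambda_*$ and $\delta>0$, the probability that $\Delta_t$ reaches $\delta N$ by time $\lambda^{-1}\log N$ tends to $0$.*
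3. *For resimulation, the conclusions of both (1) and (2) hold with $1/2$ in place of $3/5$, and with the larger root of $(\lambda+1)(\lambda+2)=2\beta$ in place of $\lambda_*$.*

The proof is in Appendix D. Each bond counted by $\Delta_t$ breaks at rate $1$ in the factual trace, and that event cannot occur in the counterfactual one. The total activity is $O(N)$. In case (1), therefore, a constant fraction of all factual events up to time $e^{\zeta N}$, in expectation, *would not have happened had the single blocked event not happened*.

The effect concerns which agent is bound to which, since both worlds stay near the same concentrations. Couplings that track only species counts, such as that of Anderson [2012], do not see it.

Part (1) also bears on exact sampling. Forward and backward coalescence times have the same law. Hence, for $\theta>3/5$, coupling from the past [Propp and Wilson, 1996] needs exponential expected time with every anonymous grand coupling of this chain.

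### 3.3 Beyond Dimerization

**Theorem 2** (Monovalent models). *Consider a monovalent model, restricted to a set of species that is closed under its rules, with a stable equilibrium $z^*$ at which all these species have positive concentration. Suppose that, at $z^*$, every free agent binds at rate at least $\beta$ and every bond breaks at a rate in $[u,U]$, where*

$$u>0\qquad\text{and}\qquad\beta>2U .$$

*Then there is $\lambda>0$ such that every anonymous memoryless semantics has a butterfly effect at rate $\lambda$, with constants that do not depend on the semantics.*

The proof is also in Appendix D. As an example, take the kinase–substrate model of [Laurent *et al.*, 2018] with mass-action scaling. Once all its agents are phosphorylated, it reduces to $K+S\rightleftharpoons KS$. Theorem 2 then applies whenever more than $2/3$ of each type is bound at equilibrium.

### 3.4 Both Assumptions Are Needed

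A very close counterfactual trace always exists for dimerization.

**Proposition 1** (Mirror coupling). *For dimerization with any $N$, $\kappa$ and initial mixture, there is a Markovian coupling of $X$ and $Y$, invariant under renaming, in which at most four agents are damaged at any time and*

$$\mathbf E\,\Gamma_\infty\le4\kappa+4 .$$

*After time $0$, any event that is realizable in both worlds occurs in both or in neither.*

The last property is the one on which the enablement and prevention explanations of Laurent *et al.* rest. By Theorem 1, no anonymous memoryless semantics produces this coupling when $\theta>3/5$ and $N$ is large. Giving up anonymity also removes the exponential lifetime.

**Proposition 2** (Rank semantics). *Dimerization has a memoryless semantics under which any two mixtures merge in expected time at most $(\kappa+3)N$.*

Both propositions are proved in Appendix E.

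## 4 Why Damage Cannot Be Repaired

We now state the three estimates behind the theorems. Fix a memoryless semantics and two mixtures $x,y$.

**Notation.** Let $C$ be the set of agents free in both worlds, $P$ the set of those free only in $x$, and $Q$ the set of those free only in $y$. For a pair of agents $f$, let $A_x(f)$ be the set of bells that create or delete the bond $f$ in $x$. For fixed $x$, these sets are pairwise disjoint. We write $ab$ for the pair $\{a,b\}$.

### 4.1 The Drift of the Damage

The rates of cancellation and of joint rupture are

$$\chi=\sum_{a\in P,\ b\in Q,\ c\in C}\nu\big(A_x(ac)\cap A_y(bc)\big),\qquad J=\sum_{v\text{ crossed}}\nu\big(A_x(g_v)\cap A_y(f_v)\big),$$

where $g_v$ and $f_v$ are the bonds of $v$ in $x$ and in $y$. The *waste* is

$$W=\sum_f\nu\big(A_x(f)\,\triangle\,A_y(f)\big),$$

where $f$ ranges over the pairs within $C$ and the bonds common to $x$ and $y$. It measures how often the worlds disagree about undamaged pairs.

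For a loose agent $a$, let $\beta_a$ be its binding rate in the world where it is free, and $u_a$ the rate at which its bond breaks in the other. For a crossed agent $v$, let $u_v$ be the sum of the breaking rates of its two bonds. We measure damage by

$$\Phi=h\ell+d$$

for a weight $h\ge1/2$, and write $\mathcal L$ for the generator of $(X,Y)$.

**Proposition 3** (Drift). *Suppose that no pair of free agents binds at a rate above $K/N$ in $x$ or in $y$, and put*

$$M=\sum_{a\text{ loose}}(\beta_a-hu_a)+(h-1)\sum_{v\text{ crossed}}u_v-(2h-1)J .$$

*Then*

$$\mathcal L\Phi\ \ge\ M+W-(2h-1)\chi-(h+1)K\ell^2/N .$$

*If $W=\chi=0$ and no bell creates a bond in one world while deleting one in the other, then also $\mathcal L\Phi\le M$.*

### 4.2 The Price of Each Repair

Proposition 3 shows that $\chi$ and $J$ are the only means of reducing the drift. The next two results show that, while damage is sparse, pushing either beyond a fixed level costs more in waste than it gains.

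**Proposition 4** (Cancellation). *Let the semantics be anonymous. Suppose that, in each of $x$ and $y$, every state carried by a free agent is carried by at least $n$ free agents, where $n\ge8$ and $\ell\le n/4$. Then*

$$\chi\le 5\,\ell\,W/n .$$

The proof extends $(x,y)$ to a cycle of four worlds, each edge of which is a renamed copy of $(x,y)$. A bell that cancels on one edge must be wasteful on another.

**Proposition 5** (Joint rupture). *Consider an anonymous semantics for dimerization. If $x$ and $y$ have a common free agent and at least $n\ge1$ common bonds, then*

$$J\le d/2+84\,d\,W/n .$$

Informally, a bell that breaks a bond can follow one of its endpoints into other worlds. Following both would force it to break two bonds at once in some world.

The three propositions are proved in Appendices A, B and C.

## Conclusions and Future Work

For dimerization above occupancy $3/5$, a counterfactual semantics cannot be memoryless, anonymous and close to the factual trace over long times. Any two of these requirements are compatible, if closeness is understood as the absence of a butterfly effect. Among anonymous memoryless semantics, the time $\lambda_*^{-1}\log N$ is, to leading order, the longest for which one can rely on a blocked event having only a sparse effect. To look further, an analysis must give up one of the two assumptions or restrict itself to outcomes that ignore the identity of agents.

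Several questions remain open. We have not treated the critical occupancy, and we do not claim that the constant $2$ in Theorem 2 is sharp. Our proofs do not cover agents with several binding sites, where two loose sites in overlapping complexes might cancel locally. We also do not know whether a memoryless semantics that uses names can keep the number of altered events bounded at every occupancy.

## A Proof of Proposition 3

Give weight $h$ to loose agents, $1$ to crossed agents and $0$ to the others. We sum the expected rates of change of these weights. Write $W=W_{\rm free}+W_{\rm bond}$, according to the two kinds of pairs in the definition of $W$.

*Agents in a common bond.* Both become loose when the bond is deleted in exactly one world. They contribute $2hW_{\rm bond}\ge W_{\rm bond}$.

*Crossed agents.* The weight changes by $h-1$ if exactly one of the two bonds breaks. It changes by $-1=2(h-1)-(2h-1)$ if both do. The total is $(h-1)\sum_v u_v-(2h-1)J$.

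*Loose agents.* By symmetry, let $a$ be free in $x$ and bound to $p$ in $y$.

- If $a$ binds in $x$ and keeps its bond in $y$, its weight changes by $1-h$. The exception is that the change is $-h$ when the new partner is $p$, which happens at rate at most $K/N$.
- If $a$ is freed in $y$ and stays free in $x$, the change is $-h$.
- If $a$ binds in $x$ and is freed in $y$, it stays loose. The change is $0\ge(1-h)-h$.

So $a$ contributes at least $(1-h)\beta_a-hu_a-K/N$. If the third case never occurs, it contributes at most $(1-h)\beta_a-hu_a$.

*Agents of $C$.* Call a binding *mixed* if it joins a loose agent to an agent of $C$, and *inner* if it joins two agents of $C$. A bell that performs the same inner binding in both worlds changes no weight.

Consider any other bell, and suppose it performs $i$ mixed and $j$ inner bindings over the two worlds. If no agent of $C$ binds in both worlds, the weight of $C$ increases by $h(i+2j)\ge hi+j$. Otherwise exactly one agent does so and becomes crossed, and the increase is

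$$h(i+2j)-(2h-1)=hi+j+(2h-1)(j-1).$$

This is at least $hi+j$ unless $j=0$. In that case the bell is a cancellation and the shortfall is $2h-1$.

Integrating over bells, $C$ contributes at least $h\sum_a\beta'_a+W_{\rm free}-(2h-1)\chi$. Here $\beta'_a$ is the rate of mixed bindings of $a$, so that $\beta_a-K\ell/N\le\beta'_a\le\beta_a$. If $W=\chi=0$, the contribution is exactly $h\sum_a\beta'_a$.

Adding the four contributions gives both inequalities. □

## B Proof of Proposition 4

Put

$$W_x=\sum_{f\subseteq C}\nu\big(A_x(f)\setminus A_y(f)\big),\qquad W_y=\sum_{f\subseteq C}\nu\big(A_y(f)\setminus A_x(f)\big),$$

so that $W_x+W_y\le W$.

Fix $a\in P$, $b\in Q$ and $c\in C$. Let $T$ be the set of agents of $C\setminus\{c\}$ whose state in $x$ is that of $a$. Let $T'$ be the set of those whose state in $y$ is that of $b$. Both sets have at least $n-\ell-1\ge n/2+1$ elements.

Choose $(a',b')$ uniformly among the pairs in $T\times T'$ with $a'\ne b'$. There are at least $(|T|-1)|T'|$ such pairs, and at least $|T|(|T'|-1)$. Each value of $a'$ or of $b'$ therefore has probability at most $2/n$, and each pair has probability at most $4/n^2$.

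The transpositions $\alpha=(a\ a')$ and $\pi=(b\ b')$ commute, fix $c$, and satisfy $\alpha x=x$ and $\pi y=y$. Every bell in $A_x(ac)\cap A_y(bc)$ belongs to one of the sets

$$B_1=A_x(ac)\setminus A_{\alpha y}(ac),\qquad B_2=A_y(bc)\setminus A_{\pi x}(bc),\qquad B_3=A_{\alpha y}(ac)\cap A_{\pi x}(bc).$$

Apply anonymity with the renamings $\alpha$, $\pi$ and $\alpha\pi$, respectively. This gives

$$\begin{aligned}
\nu(B_1)&=\nu\big(A_x(a'c)\setminus A_y(a'c)\big),\\
\nu(B_2)&=\nu\big(A_y(b'c)\setminus A_x(b'c)\big),\\
\nu(B_3)&=\nu\big(A_y(a'c)\cap A_x(b'c)\big).
\end{aligned}$$

We bound $\nu(A_x(ac)\cap A_y(bc))$ by

$$\nu\big(B_1\cap A_y(bc)\big)+\nu\big(B_2\cap A_x(ac)\big)+\nu(B_3),$$

average over $(a',b')$, and sum over $(a,b,c)$.

For given $a,a',c$, the set $B_1$ does not depend on $b$, and the sets $A_y(bc)$ are disjoint as $b$ varies. The first terms therefore total at most

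$$\frac2n\,|P|\sum_{a'\ne c\text{ in }C}\nu\big(A_x(a'c)\setminus A_y(a'c)\big)=\frac{4|P|}n\,W_x ,$$

where the sum is over ordered pairs. By symmetry, the second terms total at most $4|Q|W_y/n$.

For the third terms, let $(a',b',c)$ range over triples of distinct agents of $C$. The sets $A_y(a'c)\cap A_x(b'c)$ are pairwise disjoint, because a bell determines both pairs and hence the triple. Each set lies in $A_x(b'c)\setminus A_y(b'c)$, so their total measure is at most $W_x$. The third terms thus total at most $4|P||Q|W_x/n^2\le\ell W/n$.

Altogether, $\chi\le5\ell W/n$. □

## C Proof of Proposition 5

Two distinct bonds share at most one agent, so each bell is counted at most once in $J$.

If $\ell=0$, then $x$ has $d/2$ bonds that are absent from $y$. Every bell counted in $J$ breaks one of them, so $J\le d/2$.

Otherwise, exchanging $x$ and $y$ if necessary, we may assume that $P\ne\emptyset$. A renaming that exchanges two common bonds fixes $x$ and $y$. Hence $\eta=\nu(A_x(f)\triangle A_y(f))$ is the same for all common bonds $f$, and $\eta\le W/n$.

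**Claim.** *Let $m$ and $m'$ have as many bonds as $y$, and let both contain a bond $f$. If $m'$ has $k$ bonds that are not in $m$, then*

$$\nu\big(A_m(f)\,\triangle\,A_{m'}(f)\big)\le12k\eta .$$

*Proof.* Take a common bond $f_0$ and agents $p\in C$ and $q\in P$. The transposition $(p\ q)$ fixes $x$ and $f_0$. By the triangle inequality through $A_x(f_0)$ and by anonymity,

$$\nu\big(A_y(f_0)\,\triangle\,A_{(p\,q)y}(f_0)\big)\le2\eta .$$

Consider any mixture with as many bonds as $y$, together with one of its bonds $f$, a free agent, and a bound agent outside $f$. This configuration is a renaming of $(y,f_0,p,q)$. So exchanging a free agent with a bound agent outside $f$ always changes the set $A(f)$ by measure at most $2\eta$.

A transposition of agents outside $f$ either leaves the mixture unchanged, or is such an exchange, or exchanges two bound agents. In the last case it is obtained from three free–bound exchanges, using one free agent as a spare. So it changes $A(f)$ by at most $6\eta$.

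Finally, if $m\ne m'$, choose bonds $f_1\in m\setminus m'$ and $f_2\in m'\setminus m$. At most two transpositions within $f_1\cup f_2$ carry $f_1$ to $f_2$. They touch no bond common to $m$ and $m'$, so they avoid $f$ and reduce $k$. The claim follows by induction. □

Now let $v$ be crossed, with bond $g=va$ in $x$ and bond $f=vb$ in $y$. Put $J_v=\nu(A_x(g)\cap A_y(f))$. We define a renaming $\rho$ as follows.

- If $b$ is free in $x$, take $p\in C$ and let $\rho=(v\ a)(b\ p)$.
- If $b$ is bound to $b'$ in $x$, take a common bond $pp'$ and let $\rho=(v\ a)(b\ p)(b'\ p')$.

In both cases $\rho$ fixes $x$ and $g$. Put $y'=\rho y$ and $f'=\rho f=ap$. The bonds $f$ and $f'$ are disjoint.

By anonymity, $A_x(g)\cap A_{y'}(f')$ also has measure $J_v$. Since $\nu(A_x(g))=1$,

$$2J_v-1\le\nu\big(A_y(f)\cap A_{y'}(f')\big).\tag{1}$$

Choose a bond $f_1\ne f$ of $y$. Obtain $m$ from $y$ by a permutation of $f_1\cup f'$ that carries $f_1$ to $f'$. Then $m$ contains both $f$ and $f'$, and has at most $4$ bonds outside $y$. Since $\rho$ moves at most six agents, $m$ has at most $10$ bonds outside $y'$.

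The sets $A_m(f)$ and $A_m(f')$ are disjoint. By the claim, the right side of (1) is therefore at most

$$\nu\big(A_y(f)\setminus A_m(f)\big)+\nu\big(A_{y'}(f')\setminus A_m(f')\big)\le12\,(4+10)\,\eta .$$

Thus $J_v\le1/2+84\eta$. Summing over $v$ proves the proposition. □

## D Proofs of Theorems 1 and 2

Throughout, $N$ is large and constants do not depend on the semantics.

### D.1 Three Lemmas

The first lemma is a standard drift estimate in the manner of Hajek [1982].

**Lemma 1.** *Let $\Psi$ be a function of a finite Markov jump process, with jumps of size at most $B$. Let $R\le R_{\max}$ be the total rate of the transitions that change $\Psi$. Let $\sigma$ be the exit time from a set $S$ of states. Suppose that $\mathcal L\Psi\ge\gamma R$ at the states of $S$ where $a<\Psi<b$, for some $\gamma>0$. If $\Psi_0\ge b$ and $s=\min(1/B,\gamma/B^2)$, then*

$$\mathbf P\big(\Psi\le a\text{ at some time up to }t\wedge\sigma\big)\le(1+e^2R_{\max}t)\,e^{-s(b-a)} .$$

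*Proof.* Let $H=\exp(-s\min(\Psi,b))$. We use $e^{-w}\le1-w+w^2$ for $|w|\le1$. At states of $S$ with $a<\Psi\le b-B$, it gives

$$\mathcal LH\le H\,(-s\mathcal L\Psi+s^2B^2R)\le0 .$$

At states with $\Psi>b-B$, we have $\mathcal LH\le R_{\max}e^{-s(b-2B)}\le e^2R_{\max}e^{-sb}$. Apply Dynkin's formula up to the earliest of $t$, $\sigma$ and the first time $\Psi\le a$, and then Markov's inequality. □

For $\varepsilon>0$, let $\sigma$ now be the first time at which either world has concentrations farther than $\varepsilon$ from $z^*$.

**Lemma 2.** *For every $\varepsilon>0$ and all sufficiently small $\zeta>0$, we have $\mathbf P(\sigma\le e^{\zeta N})\le e^{-2\zeta N}$.*

*Proof.* Each world follows the model's Markov chain, so we treat one at a time. By stability, there is a positive definite quadratic form $V$ on the span of the reaction vectors such that

$$\nabla V(w)\cdot F(z^*+w)\le-c_1V(w)$$

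for small $w$, with $c_1>0$.

The vector $w_t=z_t-z_0$ lies in this span and has drift $F(z^*+w_t)+o(1)$. The function $\Psi=-NV(w)$ has bounded jumps, which occur at total rate $O(N)$. For a small fixed $r$, it satisfies $\mathcal L\Psi\ge c_1rN/4$ whenever $r/2<V<r$. By Lemma 1, $V$ reaches $r$ by time $t$ with probability at most $(1+O(Nt))e^{-\Omega(N)}$. It suffices to choose $r$ so small that $V(w)<r$ implies $|w|<\varepsilon/2$. □

**Lemma 3.** *Let $h\ge1$ and $\lambda_1>0$. Suppose there are $\varepsilon,\delta>0$ such that*

$$\mathcal L\Phi\ge\lambda_1\Phi+W/2\tag{2}$$

*whenever both worlds are within $\varepsilon$ of $z^*$ and $\Phi\le\delta N$. Then there is a butterfly effect at every rate $\lambda\in(0,\lambda_1)$.*

*Proof.* Shrink $\varepsilon$ so that, before $\sigma$, the numbers of bonds in the two worlds differ by at most $\delta N/(8h)$.

Jumps of $\Phi$ are at most $B=4h$. A bell that changes $\Phi$ either changes a bond of a damaged agent or is counted in $W$. Such bells have total rate $R\le O(\Phi)+W$. Hence $\mathcal L\Phi\ge\gamma R$ for a constant $\gamma>0$ wherever (2) holds.

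Fix $\lambda_2\in(\lambda,\lambda_1)$. For $\Phi\ge2B$ and $|w|\le B$,

$$\frac1{\Phi+w}\le\frac1\Phi-\frac w{\Phi^2}+\frac{2B^2}{\Phi^3}.$$

So there is a constant $k\ge2B$ such that, wherever (2) holds and $\Phi\ge k$,

$$\mathcal L\frac1\Phi\ \le\ -\frac{\mathcal L\Phi}{\Phi^2}\Big(1-\frac{2B^2}{\gamma\Phi}\Big)\ \le\ -\frac{\lambda_2}\Phi .\tag{3}$$

We follow $\Phi$ through three stages, all stopped at $\sigma$. We count stopping at $\sigma$ as a success and discard that possibility at the end.

*Start.* Initially $\Phi=2h\ge2$. Stop when $\Phi$ leaves $(0,4k)$. Until then $\Phi\ge1$, so its drift is at least $\lambda_1$. The stopped value is at most $4k+B$. By optional stopping, it is positive with probability at least $2p_1$, where $p_1=1/(4k+B)$, and the stage has expected duration at most $(4k+B)/\lambda_1$. By Markov's inequality, there is a constant $t_1$ such that, with probability at least $p_1$, either $\Phi$ reaches $4k$ or $\sigma$ occurs by time $t_1$.

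*Growth.* Restart the clock and stop when $\Phi$ leaves $(k,\delta N)$. By (3), the stopped process $e^{\lambda_2t}/\Phi_t$ is a supermartingale with initial value at most $1/(4k)$. The exit is at the lower end with probability at most $1/4$. The stage lasts longer than $t$ with probability at most $\delta Ne^{-\lambda_2t}/(4k)$, which tends to $0$ for $t=\lambda^{-1}\log N-t_1$.

*Persistence.* Once $\Phi\ge\delta N$, apply Lemma 1 with $a=\delta N/2$, $b=\delta N$ and $R_{\max}=O(N)$. For small $\zeta$, with probability $1-o(1)$, $\Phi$ stays above $\delta N/2$ for a further time $e^{\zeta N}$ or until $\sigma$.

By Lemma 2, $\sigma>e^{\zeta N}$ with probability $1-o(1)$. So with probability at least $p_1/2$, we have $\sigma>e^{\zeta N}$ and $\Phi_t>\delta N/2$ throughout $[\lambda^{-1}\log N,e^{\zeta N}]$.

At those times, at least $\delta N/(2h)$ agents are damaged, so at least $\delta N/(4h)$ bonds belong to only one world. By the choice of $\varepsilon$, it follows that $\Delta_t\ge\delta N/(16h)$. □

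### D.2 Lower Bounds

Suppose that both worlds are within $\varepsilon$ of $z^*$ and that $\Phi\le\delta N$, with $\varepsilon$ and $\delta$ small. Every species has $\Omega(N)$ copies, so Proposition 4 gives $\chi\le O(\delta)W$. Proposition 3 becomes

$$\mathcal L\Phi\ge M-O(\delta)\Phi+(1-O(\delta))W .\tag{4}$$

Binding and breaking rates are within $O(\varepsilon)$ of their values at $z^*$.

*Theorem 1(1).* Here $u_a=1$ and $u_v=2$. There are $\Omega(N)$ common bonds and common free agents, so Proposition 5 gives $J\le d/2+O(\delta)W$. Hence

$$M\ge(\beta-h)\ell+\left(h-\tfrac32\right)d-O(\varepsilon)\Phi-O(\delta)W .$$

Take $h=\lambda_*+3/2$. Then $\beta=(\lambda_*+1)h$, so the first two terms add up to $\lambda_*\Phi$. For any $\lambda_1\in(0,\lambda_*)$, inequality (4) gives (2) once $\varepsilon$ and $\delta$ are small. Lemma 3 concludes.

*Theorem 1(3), lower bound.* For resimulation, $W=\chi=J=0$, and so

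$$M=(\beta-h)\ell+2(h-1)d+O(\varepsilon)\Phi .$$

Let $\lambda_{\rm res}$ be the larger root of $(\lambda+1)(\lambda+2)=2\beta$, and take $h=1+\lambda_{\rm res}/2$. The first two terms add up to $\lambda_{\rm res}\Phi$. This root is positive exactly when $\theta>1/2$, and Lemma 3 then applies as before.

*Theorem 2.* Put $S_\ell=\sum_{a\text{ loose}}u_a$ and $S_d=\sum_{v\text{ crossed}}u_v$. The bonds that belong to only one world have total breaking rate $(S_\ell+S_d)/2$. A bell counted in $J$ breaks two of them and is counted once. Hence $J\le(S_\ell+S_d)/4$, and

$$M\ge\sum_{a\text{ loose}}\beta_a-\Big(\frac{3h}2-\frac14\Big)S_\ell+\Big(\frac h2-\frac34\Big)S_d .$$

For $h>3/2$, this yields

$$M\ge\Big[\beta-\Big(\frac{3h}2-\frac14\Big)U\Big]\ell+\Big(h-\frac32\Big)u\,d-O(\varepsilon)\Phi .$$

At $h=3/2$ the bracket equals $\beta-2U>0$. So both coefficients are positive for $h$ slightly above $3/2$. Then (4) gives (2) for some $\lambda_1>0$, and Lemma 3 concludes. □

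### D.3 Upper Bounds

For the agent-keyed semantics, $W=\chi=0$ and $J=d/2$. We take $\lambda_0=\lambda_*$ and $h=\lambda_0+3/2$. For resimulation we take $\lambda_0=\lambda_{\rm res}$ and $h=1+\lambda_0/2$.

In both cases $\lambda_0>-1$, so $h>1/2$, and no bell can both create and delete bonds. Fix $\lambda_1>\lambda_0$. For small $\varepsilon$, the second part of Proposition 3 and the computations above give

$$\mathcal L\Phi\le\lambda_1\Phi\qquad\text{before }\sigma .$$

*Above the threshold.* Given $\lambda>\lambda_0>0$, take $\lambda_1\in(\lambda_0,\lambda)$. The process $e^{-\lambda_1t}\Phi_t$, stopped at $\sigma$, is a supermartingale, and $\Delta_t\le\Phi_t$. By the maximal inequality and Lemma 2, $\Delta_t$ reaches $\delta N$ by time $\lambda^{-1}\log N$ with probability at most

$$\frac{2h\,N^{\lambda_1/\lambda}}{\delta N}+o(1),$$

which tends to $0$.

*Below the threshold.* Take $\lambda_1\in(\lambda_0,0)$. Dynkin's formula gives $\mathbf E\int_0^\sigma\Phi_t\,dt\le2h/|\lambda_1|$. Since $W=0$, an event after time $0$ that occurs in only one trace involves a damaged agent. Such events have rate $O(\Phi)$, so their expected number up to $\sigma$ is $O(1)$. By Lemma 2, the events between $\sigma$ and $e^{\zeta N}$ add at most $O(N)\,e^{\zeta N}e^{-2\zeta N}=o(1)$ in expectation.

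This completes parts (2) and (3) of Theorem 1. □

## E Proofs of Propositions 1 and 2

### E.1 The Mirror Coupling

We use the standard device of coupling through a transposition. Name the two worlds $x$ and $y$ so that $y$ is $x$ with one extra bond $ab$. Either may be the factual one.

In the first phase, events that involve neither $a$ nor $b$ are shared, and the others run independently. The phase ends at the first event involving $a$ or $b$. If that event creates $ab$ in $x$ or deletes it in $y$, the worlds merge. Otherwise, by symmetry, we may assume that $a$ binds a third agent $c$ in $x$. Then $y=\pi x$ with $\pi=(b\ c)$.

In the second phase, $y$ performs $\pi e$ whenever $x$ performs $e$. This gives $y$ the correct rates and preserves $y=\pi x$. Only $b$, $c$ and their partners can be damaged.

The worlds merge when $b$ and $c$ are both free in $x$. Until then, they are never bound to each other. A template involving $b$ or $c$ is then never realizable in both worlds: a binding would require both to be free in $x$, and an unbinding would require them to have the same partner in $x$. All other templates are fixed by $\pi$ and hence shared.

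When exactly one of $b,c$ is free in $x$, the worlds merge at rate $1$, and the free agent binds at rate at most $\kappa$. When both are bound, the next event involving them frees one. The number $G$ of visits to the state where both are bound therefore has $\mathbf EG\le\kappa$.

The second phase contains $2G+1$ pairs of unshared events. Adding the blocked event and the event that ends the first phase gives $\mathbf E\,\Gamma_\infty\le2+2(2\kappa+1)$. □

### E.2 The Rank Semantics

List the free agents by increasing name, and the bonds by increasing smaller endpoint. For $1\le i<i'\le N$, a bell of rate $\kappa/N$ binds the $i$-th and $i'$-th free agents, if they exist. For $1\le k\le N/2$, a bell of rate $1$ breaks the $k$-th bond, if it exists. This is a memoryless semantics.

A world with more bonds responds to every unbinding bell that the other does, and to at least one more. It responds to no additional binding bell. So the difference in bond counts never increases, and while nonzero it decreases at rate at least $1$. It vanishes for good in expected time at most $N/2$.

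Say that the worlds *agree up to $j$* if their bond counts are equal and each agent $i\le j$ is in one of three situations:

- it is free in both worlds;
- it is bound in both to the same partner, which is at most $j$;
- it is bound in both to partners above $j$.

In that case, the entries involving agents up to $j$ form initial segments of the two lists and occupy the same ranks in both worlds. Every bell therefore preserves agreement up to $j$. Agreement extends to $j+1$ as soon as agent $j+1$ is free in both worlds.

While that agent is free in exactly one world, it becomes free in both at rate $1$, and bound in both at rate at most $\kappa$. So it spends expected total time at most $1$ in this situation, and returns to being bound in both at most $\kappa$ times in expectation. Each period of being bound in both has expected length at most $1$. Passing from $j$ to $j+1$ thus takes expected time at most $\kappa+2$.

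Agreement up to $N$ is equality, and $N/2+(\kappa+2)N\le(\kappa+3)N$. □
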